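\documentclass[runningheads]{llncs}

\usepackage{microtype}
\usepackage{amssymb, amsmath, mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Counting Deep Minima and Finding Global Minima of Gaussian-Smoothed Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deep and Global Minima of Gaussian-Smoothed Functions}
\institute{}
\maketitle

\begin{abstract}
Smoothing methods for global optimization rest on the heuristic that averaging removes local minima. This paper determines how many can remain. Take any sum of a bounded Borel function and a Lipschitz function, smooth it by the Gaussian kernel of width $h$, and restrict it to a compact convex set of radius $rh$, $r\ge1$. For small $\eps$, the largest possible number of local minima separated by barriers of relative height $\eps$, over all dimensions, is $\exp\Theta(r^3/\eps)$ on a ball. On general convex sets it is $\exp\Theta(r^4/\eps^2)$, and cubes attain this order. The same exponents bound the cost of finding an $\eps$-global minimum of the smoothed function. On any such set, a projected finite-difference method with batch size equal to the dimension and a common random shift reaches one in $\exp O(r^4/\eps^2)$ expected iterations. The order of this exponent is optimal when the set is known only through projections. On a ball, a second randomized algorithm lowers the exponent to $r^3/\eps$ up to logarithmic factors, with real-number cost polynomial in the dimension. No assumption is made on the shape of the objective.
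\end{abstract}

\section{Introduction}

Smoothing is one of the few general tools for the global optimization of nonsmooth and discontinuous functions. Norkin, Pichler and Kozyriev \cite{NPK} combine it with an exact projective penalty. They minimize a sequence of averaged functions by stochastic finite differences, beginning with strong smoothing. Their convergence rates concern convex problems. For nonconvex problems they appeal to the heuristic that averaging erases shallow minima and keeps the wide and deep ones. This leaves two questions. How many local minima can survive? And how expensive is it to find the best of them?

Several works answer related questions for particular classes. Critical paths lead to global minima of certain polynomials \cite{ABK,BK}. Graduated optimization converges when the smoothed functions are locally strongly convex around slowly moving minimizers \cite{HLS}. There are also guarantees for perturbations of convex-like functions \cite{VS} and results on regions of convexity under diffusion-type smoothing \cite{YPSQ}. For strongly lower semicontinuous functions, epi-convergence links the global minima of the smoothed and original problems \cite{ENW}, but does not say how to find them. Without structural assumptions, the standard covering argument gives bounds exponential in the dimension $n$.

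In this article we answer both questions for the Gaussian kernel. The objective is any sum of a bounded Borel function and a Lipschitz function. Let $r\ge1$ be the radius of the compact convex search region divided by the smoothing width, and let $\eps$ be the relative depth or accuracy (Section~\ref{sec:setting}).

First, we count the deep minima. There are at most $\exp(600r^3/\eps)$ on a ball and at most $\exp(50r^4/\eps^2)$ on any convex region. For $\eps$ below an absolute constant, both exponents are sharp up to constant factors, in dimensions of the same order as the exponents. So for fixed small $\eps$, a number of deep minima exponential in $n$ first becomes possible at $r\asymp n^{1/3}$ on a ball and at $r\asymp n^{1/4}$ on a cube.

Second, we minimize the smoothed function globally. The batch method of \cite{NPK} needs one change, a random shift shared by the whole batch. With batch size $n$ it then reaches an $\eps$-global minimum in $\exp O(r^4/\eps^2)$ expected iterations. No method that learns the region through projections has an exponent of smaller order. For a ball we give a different algorithm, with exponent $r^3/\eps$ up to logarithms. As a by-product, a polynomial of fixed degree and unit Frobenius norm can be minimized on the unit ball to accuracy $\eps$ with exponent $\eps^{-1}$ up to logarithms. The earlier schemes known to us have $\eps^{-2}$ or a higher power in the exponent \cite{Bakshi,FKKV}.

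The main tool is a Poincar\'e inequality for smoothed functions, valid for a well-spread distribution on an arbitrary finite set. The closest earlier results are the entropy-efficient decompositions of Eldan \cite{Eldan} and of El Alaoui and Montanari \cite{EM}, which control covariances. The cubic exponent needs control of nonlinear functions too. We obtain it from the known connection between maximal correlation and the second variation of entropy \cite{AGKN}, and combine it with the Maurey--Pisier rotation \cite{Pisier}. The matching example for the ball uses spin glass theory \cite{ABC,Subag}. Other borrowed ideas are credited where they appear.

The results concern the smoothed problems and are most informative under strong smoothing. They do not make the unsmoothed problem tractable.

\section{Penalized problems and their deep local minima}
\label{sec:setting}

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix or tensor, and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. We write $\B_r$ for the closed ball of radius $r$ about the origin, $\pi_D$ for the projection onto $D$, and $Z$ for a standard Gaussian vector independent of the other variables. The letters $c,C$ denote positive absolute constants.

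Consider $F_h(x)=\E F(x+hZ)$, where
\begin{equation}
\label{class}
F=F^0+F^1,\qquad F^0\text{ is Borel},\quad F^1\text{ is $L$-Lipschitz},\quad \sup|F^0|+Lh\le B.
\end{equation}
For example, let $f$ be a bounded Borel function on a closed convex set $D_0$. Then the exact penalty $f(\pi_{D_0}(x))+M|x-\pi_{D_0}(x)|$ used in \cite{NPK} satisfies (\ref{class}) with $B=\sup|f|+Mh$.

We study $F_h$ on a nonempty compact convex region $D\subseteq\B_{rh}$, at depth or accuracy $\eps B$. Rescaling the variables by $h$ and the values by $B$ gives the following \emph{standing assumptions}:
\[
\text{(\ref{class}) holds with } h=B=1,\qquad G=F_1,\qquad D\subseteq\B_r,\qquad r\ge1,\qquad 0<\eps\le1.
\]

\begin{definition}
(Deep minima). A set $S\subseteq D$ is $\eps$-separated if every continuous path in $D$ between distinct $x,y\in S$ contains a point where $G\ge\max\{G(x),G(y)\}+\eps$. Denote by $N_\eps(G,D)$ the largest size of an $\eps$-separated set of local minimizers of $G$ on $D$.
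\end{definition}

This is the notion of depth used in simulated annealing \cite{Hajek}. Local minimizers with distinct values are $\eps$-separated if one must climb by $\eps$ to get from any of them to a better point.

\begin{lemma}
\label{lem:replace}
The points of an $\eps$-separated set can be replaced by distinct $\eps$-separated local minimizers without increasing their values.
\end{lemma}
\begin{proof}
Let $O_x$ be the path component of $x$ in $\{y\in D:G(y)<G(x)+\eps\}$. It is relatively open. A minimizer $x'$ of $G$ on its closure has $G(x')\le G(x)$, so it lies in $O_x$ and is a local minimizer. A path from $x'$ to $y'$ that violates separation, possibly a constant one, extends through $O_x$ and $O_y$ to such a path from $x$ to $y$. \qed
\end{proof}

\section{Smoothed functions of regular random vectors}

Put $P_s\phi(x)=\E\phi(x+\sqrt s Z)$. For Borel $\phi$ of polynomial growth, Parseval's identity for the Hermite expansion reads
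\begin{equation}
\label{hermite}
\Var\phi(x+\sqrt sZ)=\sum_{j\ge1}\frac{s^j}{j!}\,|\nabla^jP_s\phi(x)|^2 .
\end{equation}
By (\ref{class}) and the Gaussian Poincar\'e inequality, $\Var F(x+\sqrt sZ)\le1$ for $0<s\le1$. Hence
\begin{equation}
\label{deriv}
\sum_{j\ge1}\frac{s^j}{j!}\,|\nabla^jP_sF(x)|^2\le1;\qquad\text{in particular}\quad |\nabla G|\le1,\quad|\nabla^2G|\le\sqrt2 .
\end{equation}

\begin{definition}
(Regular vectors). A random vector $X$ with finitely many values is $\tau$-regular if, for $Y=X+\sqrt\tau Z$ and every real function $a$ with $\E a(X)=0$,
\[
\|\E[a(X)\mid Y]\|_2^2\le\tfrac12\|a(X)\|_2^2 .
\]
\end{definition}

\begin{lemma}
\label{lem:exist}
For every nonempty finite $S\subset\B_r$ and $\tau>0$ there is a $\tau$-regular vector $X$ with values in $S$ and $\max_x\PP(X=x)\le e^{r^2/\tau}/|S|$.
\end{lemma}
\begin{proof}
For a law $\nu$ of $X$ on $S$, let $\gamma_x$ be the density of $\mathcal N(x,\tau I)$ and $p=\sum_x\nu(x)\gamma_x$. Choose $\nu$ maximizing the continuous function
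\[
J(\nu)=-\sum_x\nu(x)\ln\nu(x)-2\sum_x\nu(x)\,\mathrm{KL}(\gamma_x\|p).
\]
The second sum is at most $\sum_x\nu(x)\mathrm{KL}(\gamma_x\|\gamma_0)\le r^2/(2\tau)$. Comparison with the uniform law gives $J(\nu)\ge\ln|S|-r^2/\tau$.

That sum also equals $-\int p\ln p$ plus a constant. Let $\E a(X)=0$ and $b(Y)=\E[a(X)\mid Y]$. Replacing $\nu$ by $(1+ta)\nu$ replaces $p$ by $(1+tb)p$. Both $a$ and $b$ are bounded, so $J$ changes by
\[
-t\,\E\big[a(X)\big(\ln\nu(X)+2\mathrm{KL}(\gamma_X\|p)\big)\big]-\frac{t^2}2\big(\E a(X)^2-2\E b(Y)^2\big)+O(t^3).
\]
The second-order coefficient is nonpositive, which is regularity. The first-order coefficient vanishes for every $a$. Thus $-\ln\nu(x)-2\mathrm{KL}(\gamma_x\|p)$ is constant on the support of $\nu$ and equals its mean $J(\nu)$. Therefore $\nu(x)\le e^{-J(\nu)}$. \qed
\end{proof}

\begin{lemma}
\label{lem:poincare}
Let $X$ be $\tau$-regular, $0<\tau\le1/2$.

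(a) If $X'$ is an independent copy of $X$, then $(X,X')$ is $\tau$-regular. The image of a $\tau$-regular vector under a nonexpansive affine map is $\tau$-regular.

(b) If $\Phi=P_\tau\phi$ with $\phi$ Borel of polynomial growth, then
\begin{equation}
\label{poincare}
\Var\Phi(X)\le\sum_{j\ge1}\frac{\tau^j}{j!}\,\E|\nabla^j\Phi(X)|^2 .
\end{equation}
In particular, the covariance of $X$ is at most $\tau I$.

(c) For $m=\E X$, $g=\E\nabla G(X)$ and $H=\E\nabla^2G(X)$,
\begin{gather}
\E|\nabla G(X)-g|^2\le2\tau,\qquad \E|\nabla^2G(X)-H|^2\le6\tau,\label{first}\\
\Var\big(G(X)-\ip gX\big)\le3\tau^2,\qquad \E|\nabla G(X)-g-H(X-m)|^2\le9\tau^2.\label{second}
\end{gather}
\end{lemma}
\begin{proof}
(a) The conditional expectation operator of the pair is the tensor square of that of $X$. So its norm on centered functions is again at most $2^{-1/2}$ (cf.\ \cite{Wits}). If $T$ is linear and nonexpansive, adding independent $\mathcal N(0,\tau(I-TT^\top))$ noise to $TY$ produces $TX$ plus independent $\mathcal N(0,\tau I)$ noise. The second claim follows from Jensen's inequality.

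(b) Put $a=\Phi-\E\Phi(X)$. Since $\E[\phi(Y)\mid X]=\Phi(X)$,
\[
\Var\Phi(X)=\E\big[\E[a(X)\mid Y]\,\phi(Y)\big]\le\big(\tfrac12\Var\Phi(X)\Var\phi(Y)\big)^{1/2}.
\]
Thus $2\Var\Phi(X)\le\Var\phi(Y)=\Var\Phi(X)+\E\Var(\phi(Y)\mid X)$. Now use (\ref{hermite}).

(c) Part (b) applies to polynomials, to $G=P_\tau P_{1-\tau}F$, to its derivatives, and to sums of these. We apply it to each coordinate. Put $\alpha_j=\E|\nabla^jG(X)|^2/j!$, so that $\sum_{j\ge1}\alpha_j\le1$. The two quantities in (\ref{first}) are at most
\[
\sum_{j\ge1}(j+1)\tau^j\alpha_{j+1}\le2\tau,\qquad\sum_{j\ge1}(j+1)(j+2)\tau^j\alpha_{j+2}\le6\tau.
\]
For (\ref{second}), bound the term $j=1$ of (\ref{poincare}) by (\ref{first}). This gives $2\tau^2+\sum_{j\ge2}\tau^j\alpha_j\le3\tau^2$ and $6\tau^2+\sum_{j\ge2}(j+1)\tau^j\alpha_{j+1}\le9\tau^2$. \qed
\end{proof}

\section{The number of deep local minima}

\subsection{Upper estimates}

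We draw two minimizers from a regular distribution and join them by a path on which $G$ hardly changes. In a general convex set we use the segment. In a ball we can use an arc along which the covariance is constant, and this gains one order of approximation.

\begin{theorem}
\label{thm:convex}
(Convex sets). Under the standing assumptions, in every dimension, $N_\eps(G,D)\le\exp(50r^4/\eps^2)$.
\end{theorem}
\begin{proof}
Let $S$ be a finite $\eps$-separated set and $\sqrt\tau=\eps/(7r)$. Take independent copies $X,X'$ of the vector in Lemma~\ref{lem:exist}. Then $X_t=(1-t)X+tX'$ is $\tau$-regular for $t\in[0,1]$. With $g_t=\E\nabla G(X_t)$, Lemma~\ref{lem:poincare} gives
\[
\E\Big|\frac{d}{dt}G(X_t)\Big|\le\|\nabla G(X_t)-g_t\|_2\|X'-X\|_2+\|\ip{g_t}{X'-X}\|_2\le(2r+\sqrt2)\sqrt\tau<\frac\eps2 .
\]
So with probability above $1/2$, the function $G$ varies by less than $\eps$ on the segment, which forces $X=X'$. But $\PP(X=X')\le e^{r^2/\tau}/|S|$. Hence $|S|\le2\exp(49r^4/\eps^2)$. \qed
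\end{proof}

\begin{theorem}
\label{thm:ball}
(Balls). Under the standing assumptions, in every dimension, $N_\eps(G,\B_r)\le\exp(600r^3/\eps)$.
\end{theorem}
\begin{proof}
Let $S_0$ be a finite $\eps$-separated set of local minimizers, and put $\tau=\eps/(550r)$. Each $x\in S_0$ satisfies $\nabla G(x)=-\lambda(x)x$ with $0\le\lambda(x)\le1/r$. The range of $G$ on $\B_r$ has length at most $2r$. Divide this range and $[0,1/r]$ into $\lceil1/\tau\rceil$ equal intervals each. We obtain $S\subseteq S_0$ with $|S|\ge|S_0|/\lceil1/\tau\rceil^2$ and a number $\lambda\ge0$ such that
\begin{equation}
\label{pigeon}
|\nabla G(x)+\lambda x|\le\tau,\qquad|G(x)-G(y)|\le2r\tau\qquad(x,y\in S).
\end{equation}
It suffices to prove $|S|\le4e^{r^2/\tau}$. Suppose this fails. Then independent copies $X,X'$ of the vector in Lemma~\ref{lem:exist} satisfy $\PP(X=X')<1/4$.

Put $m=\E X$, $U=X-m$, $U'=X'-m$, and for $0\le\theta\le\pi/2$ define
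\[
X_\theta=m+U\cos\theta+U'\sin\theta,\qquad V_\theta=\frac{dX_\theta}{d\theta}=-U\sin\theta+U'\cos\theta.
\]
The pair $(X_\theta,V_\theta)$ is an isometric image of $(X,X')$, so it and $X_\theta$ are $\tau$-regular. The vectors $X_\theta,V_\theta$ are uncorrelated and have the same covariance as $U$. Also $\|V_\theta\|_2=\|U\|_2\le r$. Denote $g_\theta=\E\nabla G(X_\theta)$ and $H_\theta=\E\nabla^2G(X_\theta)$.

First we control the gradient along the arc. By (\ref{first}),
\[
\E|\nabla^2G(X_\theta)V_\theta|\le\sqrt{6\tau}\,r+\|H_\theta V_\theta\|_2\le\sqrt{6\tau}\,r+\sqrt{2\tau}\le4r\sqrt\tau.
\]
Integration over $\theta$ shows that $\Gamma=\max_\theta|\nabla G(X_\theta)-\nabla G(X)|$ satisfies
\begin{equation}
\label{gamma}
|g_\theta-g_0|\le\E\Gamma\le7r\sqrt\tau .
\end{equation}

Next we control the values. By (\ref{second}) and (\ref{pigeon}),
\begin{equation}
\label{gzero}
\|\ip{g_0}U\|_2\le r\tau+\sqrt3\,\tau\le3r\tau .
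\end{equation}
Write $e_\theta=\nabla G(X_\theta)-g_\theta-H_\theta(X_\theta-m)$, so that
\[
\frac d{d\theta}G(X_\theta)=\ip{g_\theta}{V_\theta}+\ip{H_\theta(X_\theta-m)}{V_\theta}+\ip{e_\theta}{V_\theta}.
\]
The first term has $L^2$ norm at most $10r\tau$, by (\ref{gamma}), (\ref{gzero}) and the covariance bound. The second has mean zero, and (\ref{poincare}) for the pair bounds its variance by $3\tau^2|H_\theta|^2\le6\tau^2$. The third has $L^1$ norm at most $3r\tau$ by (\ref{second}). The sum of these norms is at most $16r\tau$. Hence
\[
\Lambda=\max_\theta|G(X_\theta)-G(X)|\qquad\text{satisfies}\qquad\E\Lambda\le26r\tau.
\]

It remains to return the arc to the ball. Put $\Omega=|\ip mU|+|\ip m{U'}|+|\ip U{U'}|$. Expanding the squares gives
\begin{align*}
|X_\theta|^2={}&|X|^2\cos^2\theta+|X'|^2\sin^2\theta+2(\cos\theta-\cos^2\theta)\ip mU\\
&+2(\sin\theta-\sin^2\theta)\ip m{U'}+\sin2\theta\,\ip U{U'}\ \le\ r^2+\Omega .
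\end{align*}
The covariance bound gives $\|\ip U{U'}\|_2\le\sqrt\tau\|U\|_2$ and $\E\Omega\le3r\sqrt\tau$. By (\ref{pigeon}) and (\ref{first}), we have $|g_0+\lambda m|\le\tau$ and $\lambda\|U\|_2\le\sqrt{2\tau}+\tau\le3\sqrt\tau$. Together with (\ref{gzero}), these give $\lambda\|\ip mU\|_2\le4r\tau$ and $\lambda\E\Omega\le11r\tau$. Finally,
\[
|\nabla G(X_\theta)+\lambda X_\theta|\le\Xi:=\tau+\Gamma+\lambda(|U|+|U'|),\qquad\E\Xi\le14r\sqrt\tau.
\]

By Markov's inequality, there is an outcome with $X\ne X'$ in which each of $\Lambda,\Omega,\Xi$ is at most four times its mean. Fix it. The distance $d_\theta$ from $X_\theta$ to $\B_r$ satisfies $d_\theta\le\Omega/(2r)\le6\sqrt\tau$ and $|X_\theta|d_\theta\le\Omega$. Taylor's formula and (\ref{deriv}) now give
\begin{align*}
G(\pi_{\B_r}X_\theta)&\le G(X_\theta)+\lambda|X_\theta|d_\theta+\Xi d_\theta+d_\theta^2\\
&\le G(X)+(104+44+336+36)\,r\tau<G(X)+\eps .
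\end{align*}
The path $\pi_{\B_r}X_\theta$ joins $X$ to $X'$ in $\B_r$, which contradicts separation. \qed
\end{proof}

\subsection{Lower estimates}

We first show which low-degree polynomials can be reproduced by smoothing a bounded function.

\begin{lemma}
\label{lem:realize}
For every $\delta>0$ there is $\kappa>0$ with the following property. Let $d\in\{2,3\}$ and $\mu=r^dn^{-(d-1)/2}\le1$. Let $T$ be a symmetric $d$-linear form on $\R^n$ of operator norm at most $9$, and let $|b|\le2$. Put
\[
\Psi(u)=T(u,u)+\ip bu\quad(d=2),\qquad\Psi(u)=T(u,u,u)+3|u|^4\quad(d=3).
\]
Then there are a smooth $F$ with $|F|\le1$ and numbers $a_0$ and $a\ge\kappa\mu$ such that $|G(ru)-a_0-a\Psi(u)|\le\delta a$ for $|u|\le1$.
\end{lemma}
\begin{proof}
Let $\eta>0$ be small. The constants in $O(\cdot)$ below are absolute. Define
\[
p(y)=\frac\eta{\sqrt n}\big(T(y,y)-\E T(Z,Z)\big)\quad\text{or}\quad p(y)=\frac\eta n\big(T(y,y,y)-3\E T(y,Z,Z)\big)
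\]
for $d=2$ or $d=3$, respectively. Since $|T|^2\le81n^{d-1}$, we have $\E p(Z)^2=O(\eta^2)$. Therefore $a'=\eta\mu\,\E\cos p(Z)$ lies in $[\eta\mu/2,\eta\mu]$. For $x=ru$, the increment $\Delta=p(x+Z)-p(Z)$ equals, respectively,
\begin{gather*}
\eta n^{-1/2}\big(T(x,x)+2T(x,Z)\big),\\
\eta n^{-1}\big(T(x,x,x)+3T(x,x,Z)+3[T(x,Z,Z)-\E T(x,Z,Z)]\big).
\end{gather*}
The square bracket has variance $O(nr^2)$, so $\E\Delta^2=O(\eta^2\mu)$ in both cases. Expand $\sin(p(Z)+\Delta)$ to first order. Since $\cos p(Z)$ is even in $Z$, the terms linear in $Z$ contribute nothing, and
\[
\E\sin p(x+Z)=\E\sin p(Z)+a'T(u,\dots,u)+\ip wx+O(\eta a').
\]
Here $w=0$ for $d=2$. For $d=3$ the vector $w$ comes from the square bracket, and $|w|=O(\eta/\sqrt n)$.

To set the linear term, take $v=a'b/r$ for $d=2$ and $v=-w$ for $d=3$. Then $|v|^2r^2=O(\eta a')$, and so
\[
\E\sin\ip v{x+Z}=e^{-|v|^2/2}\sin\ip vx=\ip vx+O(\eta a').
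\]

For $d=2$ put $\chi=0$. For $d=3$ put $s=\sqrt{6a'}/r^2$ and
\[
\chi(y)=-\mathrm{Re}\big[(1-2is)^{n/2+1}e^{is|y|^2}\big].
\]
Then $|\chi|\le e^{s^2(n+2)}\le e^{18\eta}\le2$. With $\omega=s|x|^2/(1+4s^2)$, Gaussian integration gives
\[
\E\chi(x+Z)=-e^{-2s\omega}(\cos\omega+2s\sin\omega)=-1+3a'|u|^4+O(\sqrt\eta\,a').
\]
Take $F=(\sin p+\sin\ip v\cdot+\chi)/4$ and $a=a'/4$, with $\eta$ small in terms of $\delta$. \qed
\end{proof}

The next lemma collects known facts on the spherical $3$-spin model.

\begin{lemma}
\label{lem:spin}
\cite[Theorems 2.8 and 2.15, Section 3]{ABC}, \cite[Corollary 2]{Subag}. Let $T(u)=n^{-1/2}\sum_{i,j,l}J_{ijl}u_iu_ju_l$ with independent standard normal $J_{ijl}$. There are constants $0<E_1<E_0<2$ such that, for any $E_1<a_2<a_1<E_0$ and some $c_0>0$, the following holds with probability tending to one as $n\to\infty$. On the unit sphere, $T$ is a Morse function with $|T|\le2$. It has at least $e^{c_0n}$ critical points below the level $-a_1$, and every critical point below $-a_2$ is a local minimum.
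\end{lemma}

\begin{theorem}
\label{thm:lower}
(Sharpness). There are absolute constants $c,\eps_0>0$ such that the following holds for all $r\ge1$ and $0<\eps\le\eps_0$.

(a) In some dimension $n\asymp r^3/\eps$, a smooth $F$ with $|F|\le1$ has $N_\eps(G,\B_r)\ge\exp(cr^3/\eps)$. The minimizers can be taken interior to $\B_r$ and $\eps$-separated in all of $\R^n$.

(b) In some dimension $n\asymp r^4/\eps^2$, a smooth $F$ with $|F|\le1$ has $N_\eps(G,D)\ge\exp(cr^4/\eps^2)$ on the cube $D=[-r/\sqrt n,r/\sqrt n]^n$.
\end{theorem}
\begin{proof}
In each case we find, for all large $n$, a polynomial $\Psi$ as in Lemma~\ref{lem:realize} with $e^{c_0n}$ points that are $3\delta$-separated on the region scaled by $1/r$. Here $c_0,\delta$ are absolute constants. Then we take
\begin{equation}
\label{dimension}
n=\big\lfloor(\kappa\delta r^d/\eps)^{2/(d-1)}\big\rfloor .
\end{equation}
For small $\eps_0$, this $n$ is large, $\mu\le1$ and $a\delta\ge\eps$. The rescaled points are therefore $\eps$-separated for $G$, and Lemma~\ref{lem:replace} turns them into local minimizers.

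(a) Fix $a_1,a_2$ and a form $T$ as in Lemma~\ref{lem:spin}. By polarization, its symmetric trilinear form has norm at most $9$. Let $\omega_i$ be the critical points below $-a_1$. By Morse theory, each regular sublevel set below $-a_2$ is a disjoint union of discs, one for each minimum. So the $\omega_i$ lie in different components of $\{T<-a_2\}$ on the sphere.

Put $\Psi(u)=T(u)+3|u|^4$ and $u_i=a_1\omega_i/4$. Then $\Psi(u_i)\le-a_1^4/256$. On a ray whose direction has $T\ge-a_2$, we have $\Psi\ge-a_2^4/256$. Every path between two of the $u_i$ meets such a ray, possibly at the origin. So we may take $3\delta=(a_1^4-a_2^4)/256$. Since $\Psi\ge1$ on the unit sphere, the resulting minimizers are interior, and paths leaving the ball also cross the required barrier.

(b) Let $\alpha>0$ be a small constant, $s=\lceil\alpha^2n\rceil$ and $\beta=\alpha^{3/2}/4$. A random orthogonal projection $\Pi$ of rank $\lceil\alpha n\rceil$ satisfies $\PP(|\Pi y|^2<\alpha|y|^2/2)\le e^{-\alpha n/16}$ for each $y$ \cite{DG}. Pairs of vertices of $[-1,1]^n$ at Hamming distance $s$ have at most $(2en/s)^s<e^{\alpha n/16}$ different differences. So we can fix $\Pi$ with
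\[
|\Pi(v-w)|\ge\sqrt{2\alpha s}\ge4\sqrt2\,\beta\sqrt n\qquad\text{for all such pairs }v,w.
\]
The ball of radius $\sqrt n$ in the range of $\Pi$ has a $\beta\sqrt n$-net of size at most $(3/\beta)^{\lceil\alpha n\rceil}$. Choose the net point $b$ for which the most vertices satisfy $|\Pi v-b|\le\beta\sqrt n$. Among these vertices, greedily select a set with pairwise Hamming distances above $s$. For small $\alpha$ and large $n$, its size is at least
\[
2^n(\beta/3)^{\lceil\alpha n\rceil}(en/s)^{-s}\ge2^{n/2}.
\]

Put $q(x)=n-|x|^2+|\Pi x-b|^2$. At the selected vertices, $q\le\beta^2n$. On a path in the cube from one of them, $v$, to another, take the first point $x$ where at least $s$ coordinates have $x_iv_i\le0$. By continuity, fewer than $s$ of these products are negative. So there is a vertex $w$ at Hamming distance exactly $s$ from $v$ with $w_ix_i=|x_i|$ for all $i$. Then $|x-w|^2\le n-|x|^2$, and
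\[
4\sqrt2\,\beta\sqrt n\le|w-x|+|\Pi x-b|+|b-\Pi v|\le\sqrt{2q(x)}+\beta\sqrt n .
\]
Hence $q(x)\ge10\beta^2n$. Up to an additive constant, $\Psi(u)=q(\sqrt n\,u)/n$ has the form required in Lemma~\ref{lem:realize}, and we may take $\delta=3\beta^2$. \qed
\end{proof}

\section{A stochastic finite-difference method for global optimization}

Consider the following variant of the Gaussian batch method of \cite{NPK}:
\begin{gather}
x_{t+1}=\pi_D(x_t-\rho\eta_t),\qquad w_t=x_t+\zeta_t/\sqrt2,\qquad x_0\in D,\label{method}\\
\eta_t=\frac1K\sum_{k=1}^K\frac{F(w_t+y_t^k/\sqrt2)-F(w_t-y_t^k/\sqrt2)}{\sqrt2}\,y_t^k,\nonumber
\end{gather}
where all $\zeta_t,y_t^k$ are independent standard Gaussian vectors. The direction $\eta_t$ is an unbiased estimate of $\nabla G(x_t)$. The batch removes the noise that grows with $n$. The noise of the common shift $\zeta_t$ remains, and it provides the global search.

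\begin{theorem}
\label{thm:sgd}
(Global hitting time). Under the standing assumptions, let $K\ge n$ and $\rho=\eps/9$. For every $x_0\in D$, the first index $\theta$ with $G(x_\theta)\le\min_DG+\eps$ satisfies $\E\theta\le\exp(201r^4/\eps^2)$.
\end{theorem}
\begin{proof}
Put $\Delta(y)=(F(w+y/\sqrt2)-F(w-y/\sqrt2))/2$. Its Lipschitz part is odd, so Gaussian concentration gives $\|\Delta(Z)\|_4\le\sup|F^0|+\sqrt2L\le\sqrt2$. By (\ref{deriv}) and the Cauchy--Schwarz inequality, for every value of $w_t$,
\[
\E[\eta_t\mid w_t]=\nabla P_{1/2}F(w_t),\qquad\E[|\eta_t|^2\mid w_t]\le2+4\sqrt{n(n+2)}/K\le9.
\]

Let $x^*$ be a global minimizer. For the analysis only, introduce a second law $\mathbb Q$ of the process, under which $\zeta_t=Z_t+\sqrt2\,s_t(x^*-x_t)$. Here $Z_t$ is standard Gaussian and $s_t$ is uniform on $[0,1]$, both drawn afresh. Under $\mathbb Q$, the conditional mean of $\eta_t$ given the past is $\int_0^1\nabla G(x_t+s(x^*-x_t))\,ds$. Its inner product with $x_t-x^*$ is exactly $G(x_t)-G(x^*)$. Therefore the usual inequality for convex problems holds:
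\[
\E_{\mathbb Q}\big[|x_{t+1}-x^*|^2\mid x_0,\dots,x_t\big]\le|x_t-x^*|^2-2\rho\big(G(x_t)-G(x^*)\big)+9\rho^2 .
\]
Before time $\theta$, the expected decrease is at least $\eps^2/9$. Hence $\E_{\mathbb Q}\theta\le36r^2/\eps^2$, and $\mathbb Q(\theta\le T)\ge1/2$ for $T=\lceil72r^2/\eps^2\rceil$.

Each step adds at most $\int_0^1s^2|x^*-x_t|^2ds\le4r^2/3$ to the relative entropy of $\mathbb Q$ with respect to the true law $\PP$. The inequality $\mathbb Q(A)\ln(1/\PP(A))\le\mathrm{KL}(\mathbb Q\|\PP)+\ln2$, applied to the first $T$ steps, gives $\PP(\theta\le T)\ge\frac14e^{-8r^2T/3}$. This holds for every starting point. By the Markov property, $\E\theta\le4Te^{8r^2T/3}$, and $T\le73r^2/\eps^2$ completes the proof. \qed
\end{proof}

The converse uses the classical hidden-vertex argument (cf.\ \cite{BGKKLS}).

\begin{theorem}
\label{thm:oracle}
(Optimality of the exponent). For $r\ge1$ and $\eps$ below an absolute constant, there are $n\asymp r^4/\eps^2$ and $F$ with $|F|\le1$ having the following property. Suppose a randomized algorithm knows $F$ and accesses $D$ only through at most $q$ projections. If, for every compact convex $D\subseteq\B_r$, it returns $x\in D$ with $G(x)\le\min_DG+\eps$ with probability at least $1/2$, then $q\ge\exp(cr^4/\eps^2)$.
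\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:realize} with $\Psi(u)=-|u|^2$, $\delta=1/5$ and $n$ from (\ref{dimension}). Let $D$ be the convex hull of $\B_{r/2}$ and a uniformly random point $v$ with $|v|=r$. On $\B_{r/2}$ we have $G\ge G(v)+0.35a>G(v)+\eps$. So a successful output $x$ has $|x|>r/2$, and $x\in D$ then implies $\ip xv>r|x|/2$. Likewise, $\pi_D(y)=\pi_{\B_{r/2}}(y)$ unless $\ip yv>r|y|/2$. For each fixed $y$, this event has probability at most $e^{-n/8}$. Compare the run on $D$ with the run on $\B_{r/2}$ that uses the same random choices. The success probability is at most $(q+1)e^{-n/8}$. \qed
\end{proof}

\section{Algorithm for global optimization on a ball}

We now reach the exponent of Theorem~\ref{thm:ball} algorithmically, up to logarithms. Fix a global minimizer $x^*$ of $G$ on $\B_r$ and a number $0<\sigma\le1$. We first describe a procedure that asks approximate questions about $x^*$. Then we list possible sequences of answers without knowing $x^*$.

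Cost is counted in the real-number model with Gaussian sampling. A value of $F$ costs one operation. Eigendecompositions and projections onto the semidefinite set $\mathcal M$ below are treated as exact operations of cost polynomial in $n$.

\subsection{Search over Gaussian distributions}

Consider the compact convex set $\mathcal M=\{(m,\Sigma):\Sigma\succeq mm^\top,\ \tr\Sigma\le r^2\}$. For $z=(m,\Sigma)\in\mathcal M$, put $A=\Sigma-mm^\top$, let $U\sim\mathcal N(0,A)$, and define
\begin{equation}
\label{psi}
\psi(x)=\int_0^1\E\,\nabla G\big(m+t(x-m)+\sqrt{1-t^2}\,U\big)\,dt .
\end{equation}
Differentiate $\E G(m+t(x-m)+\sqrt{1-t^2}\,U)$ in $t$ and use Gaussian integration by parts. This gives the standard identity of Stein's method,
\begin{equation}
\label{stein}
G(x)-\E G(m+U)=\ip{\psi(x)}{x-m}-\ip{\nabla\psi(x)}A .
\end{equation}
For a fixed polynomial $q$ of degree at most two, $q[z]=\E q(m+U)$ is affine in $z$. Denote its gradient by $\xi_q$. The procedure starts at $z=0$ and repeats the following steps.
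\begin{enumerate}
\item If the largest eigenvalue of $A$ exceeds $2\sigma^2$, choose a unit eigenvector $u$ for it by a fixed rule. Ask for a number $b$ within $\sigma$ of $\ip u{x^*}$. Put $q(x)=(\ip ux-b)^2$.
\item Otherwise, ask for a matrix $H$ within $\sigma$ of $\nabla\psi(x^*)$. Then ask for a vector $g$ within $\sigma^2$ of $\psi(x^*)-H(x^*-m)$. Put
\[
q(x)=\ip g{x-m}+\ip H{(x-m)(x-m)^\top-A}.
\]
\item Replace $z$ by $\pi_{\mathcal M}(z-\sigma^2\xi_q/|\xi_q|^2)$. If $\xi_q=0$, keep $z$.
\end{enumerate}
An answer is called \emph{correct} if it meets its tolerance.

\begin{lemma}
\label{lem:cut}
If all answers are correct, then within $Q=\lceil Cr^6/\sigma^4\rceil$ questions the procedure visits a point $z$ with
\begin{equation}
\label{goodz}
A\preceq2\sigma^2I,\qquad\E G(m+U)\le G(x^*)+5r\sigma^2 .
\end{equation}
For such $z$, let $|g'-\E\nabla G(m+U)|\le\sigma$, and let $\hat U$ be the projection of $U$ onto $\{u:u\perp m,\ u\perp g',\ |u|^2\le\tr A\}$. Then $m+\hat U\in\B_r$ and $\E G(m+\hat U)\le G(x^*)+30r\sigma^2$.
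\end{lemma}
\begin{proof}
Put $z^*=(x^*,x^*x^{*\top})\in\mathcal M$, so that $q[z^*]=q(x^*)$. In step 1 we have $q[z]\ge2\sigma^2$ and $q[z^*]\le\sigma^2$. In step 2 we have $q[z]=0$ and $|A|\le\sqrt2\,\sigma r$. So (\ref{stein}) gives
\[
q[z^*]\le G(x^*)-\E G(m+U)+2r\sigma^2+\sigma|A|\le G(x^*)-\E G(m+U)+4r\sigma^2 .
\]
Thus $\ip{\xi_q}{z-z^*}\ge\sigma^2$ whenever (\ref{goodz}) fails. For correct answers, (\ref{deriv}) gives $|\xi_q|\le Cr$. Step 3 then decreases $|z-z^*|^2$ by at least $\sigma^4/(Cr)^2$. Initially $|z-z^*|^2\le2r^4$, which proves the first claim.

For the second claim, $|m+\hat U|^2\le|m|^2+\tr A\le r^2$. The component of $U$ in the span of $m,g'$ has $L^2$ norm at most $2\sigma$. Also $\E|U|\le\sqrt{\tr A}$ and, by the Gaussian Poincar\'e inequality, $\Var|U|\le2\sigma^2$. Hence $\|U-\hat U\|_2\le4\sigma$. Put $\chi(u)=G(m+u)-\ip{g'}u$. The same inequality and (\ref{deriv}) give $\|\nabla\chi(U)\|_2\le3\sigma$. By Taylor's formula,
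\[
\E G(m+\hat U)=\E\chi(\hat U)\le\E\chi(U)+24\sigma^2=\E G(m+U)+24\sigma^2 .
\]
Combining this with (\ref{goodz}) completes the proof. \qed
\end{proof}

\subsection{Listing the answers}

We keep a shrinking set of random candidates, as in the median mechanism of Roth and Roughgarden \cite{RR}. The candidates are split by the region-growing rule of Awerbuch and Peleg \cite{AP}.

\begin{lemma}
\label{lem:list}
At cost $n^C\exp\big(Cr^2\sigma^{-2}\ln^3(2r/\sigma)\big)$ one can list runs of the procedure so that, with probability at least $0.9$, one of them has $Q$ answers, all correct.
\end{lemma}
\begin{proof}
Put
\[
\ell=\lceil C_1\ln(2r/\sigma)\rceil,\qquad\tau=\frac{\sigma^2}{C_2\ell^3},\qquad W=e^{r^2/(2\tau)}.
\]
First choose $C_2$ large, and then $C_1$ so large that $2^\ell\ge54Q\ln(9W)$. For each question, let $\omega$ be its tolerance divided by $4\ell$. The coordinates of all answers will lie on the grid $(\omega/n)\mathbb Z$.

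We first express the questions as expectations over $Y\sim\mathcal N(x^*,\tau I)$. Define $\tilde\psi$ by (\ref{psi}) with $P_{1-t^2\tau}F$ in place of $G$. Then $P_\tau\tilde\psi=\psi$, and $|\nabla^2\tilde\psi|\le C$ by (\ref{deriv}). The three questions ask for $\E\Phi(Y)$, where
\[
\Phi(y)=\ip uy,\qquad\Phi(y)=\nabla\tilde\psi(y),\qquad\Phi(y)=\tilde\psi(y)-H(y-m).
\]
Pisier's inequality \cite[Theorem 2.2]{Pisier}, with the usual bound on Gaussian moments, states that a smooth map into a Euclidean space satisfies
\[
\|\Phi(Y)-\E\Phi(Y)\|_\ell\le C\sqrt{\ell\tau}\,\|\nabla\Phi(Y)\|_\ell .
\]
For the first two maps, the right side is at most $C\sqrt{\ell\tau}$. If $H$ is correct, the bound for the second map shows that for the third it is at most $C\sqrt{\ell\tau}(C\sqrt{\ell\tau}+\sigma)$. In all cases it is at most $\omega/(2e)$. Call $y$ \emph{typical} for the question if $|\Phi(y)-\E\Phi(Y)|\le\omega/2$. For a question preceded only by correct answers, $Y$ is atypical with probability at most $e^{-\ell}$.

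The procedure is deterministic given its answers. So there are at most $(9\ell n)^{n^2Q}$ questions preceded by fewer than $Q$ grid answers, all correct. Put
\[
k=Q\lceil5+n^2Q\log_2(9\ell n)\rceil,\qquad N=\lceil8Wk\rceil,
\]
and draw independent candidates $y_1,\dots,y_N$ from $\mathcal N(0,\tau I)$.

For the analysis only, mark each $y_i$ independently with probability $\min\{1,\varrho(y_i)/W\}$, where $\varrho$ is the density of the law of $Y$ relative to $\mathcal N(0,\tau I)$. The median of $\varrho(Y)$ is at most $W$, so a candidate is marked with probability at least $1/(2W)$. For each question counted above, it is marked and atypical with probability at most $e^{-\ell}/W$. The expected number of such candidates is thus at most $k/(6Q)$. By Chernoff's bound, their number reaches $k/Q$ with probability at most $2^{-k/Q}$. A union bound shows that, with probability at least $1-e^{-k/2}-2^{-5}\ge0.95$, both of the following hold:
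\begin{itemize}
\item at least $2k$ candidates are marked;
\item for each counted question, fewer than $k/Q$ marked candidates are atypical.
\end{itemize}

Now we build a tree of depth at most $Q$. A node holds a sequence of answers and a set $S$ of candidates. The root holds all candidates. At a node, compute values $v_i$ within $\omega/2$ of $\Phi(y_i)$ for the next question and all $i\in S$. Start with $R=S$. For a center $i\in R$, denote $R_j=\{l\in R:|v_l-v_i|\le2j\omega\}$. While some center has $|R_1|\ge k$, choose one and take the least $j\ge1$ with
\begin{equation}
\label{grow}
|R_{j+1}|^2\le(1+1/Q)\,|S|\,|R_j| .
\end{equation}
Create a child with the set $R_{j+1}$ and with $v_i$, rounded to the grid, as its answer. Then delete $R_j$ from $R$.

We have $j\le\ell$. Indeed, let $u_j=\ln(|S|/|R_j|)\ge0$, so that $u_1\le\ln(9W)$. Failure of (\ref{grow}) implies $u_{j+1}<u_j/2$ and $u_j>1/(2Q)$. By the choice of $\ell$, this cannot happen for all $j\le\ell$.

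The deleted sets are disjoint. So by (\ref{grow}), the squared sizes of the children sum to at most $(1+1/Q)|S|^2$. Every node has at least $k$ candidates. Hence each level has at most $e(N/k)^2\le81eW^2$ nodes.

Suppose a node at depth $t<Q$ has correct answers and at least $2k-tk/Q$ marked candidates. Its typical marked candidates form a set $S^\circ$ of size at least $2k-(t+1)k/Q\ge k$. Their values lie within $\omega$ of $\E\Phi(Y)$. The loop cannot stop while $S^\circ\subseteq R$. For the first deleted set $R_j$ that meets $S^\circ$, we have $S^\circ\subseteq R_{j+1}$. The answer of this child has error at most $(2\ell+2)\omega\le4\ell\omega$, so it is correct. By induction, a correct branch reaches depth $Q$.

It remains to compute the $v_i$. For $s\in[1/2,1]$ and $\Delta=F(w+\sqrt sZ)-F(w)$,
\[
\nabla P_sF(w)=s^{-1/2}\,\E[\Delta Z],\qquad\nabla^2P_sF(w)=s^{-1}\,\E[\Delta(ZZ^\top-I)],\qquad|\Delta|\le2+|Z| .
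\]
So $\tilde\psi$ and $\nabla\tilde\psi$ have unbiased estimates with variance polynomial in $n$. The median of means makes all $v_i$ accurate simultaneously, with probability $0.95$, at cost $(nQ/\omega)^C\ln N$ each. The total cost is polynomial in $n$, $Q$ and $W$. \qed
\end{proof}

\begin{theorem}
\label{thm:alg}
(Global minimization on a ball). Under the standing assumptions, a randomized algorithm that accesses $F$ only through its values finds, with probability at least $2/3$, a point $x\in\B_r$ with $G(x)\le\min_{\B_r}G+\eps$. In the model above, its cost is
\[
n^C\exp\Big(C\,\frac{r^3}\eps\ln^3\frac{2r}\eps\Big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:list} with $\sigma^2=\eps/(600r)$. For every visited $z$, estimate $g'$ and draw the feasible point $m+\hat U$ of Lemma~\ref{lem:cut}. Estimate $G$ at all these points to accuracy $\eps/4$, and return the best. The median of means makes all these estimates accurate with probability $0.95$, within the stated cost. For a point $z$ satisfying (\ref{goodz}), Markov's inequality gives $G(m+\hat U)\le G(x^*)+\eps/2$ with probability at least $0.9$. The total failure probability is at most $1/4$. \qed
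\end{proof}

\begin{corollary}
(Polynomials). Fix $d$. Let $\Psi(x)=\sum_{j=1}^dT_j(x,\dots,x)$ with given symmetric tensors satisfying $\sum_j|T_j|^2\le1$. In the same model, $\Psi$ can be minimized on $\B_1$ to additive error $\eps\in(0,1]$, with probability at least $2/3$, at cost $n^{C_d}\exp\big(C_d\,\eps^{-1}\ln^{3+d/2}(2/\eps)\big)$.
\end{corollary}
\begin{proof}
Let $p$ be the polynomial with $P_1p=\Psi$. By (\ref{hermite}) and Gaussian hypercontractivity, $\|p(x+Z)\|_q\le C_dq^{d/2}$ for $|x|\le1$ and $q\ge2$. Let $F$ be $p$ truncated to $[-B,B]$, where $B=eC_dq^{d/2}$. Then $|P_1F-\Psi|\le Be^{-q}\le\eps/4$ on $\B_1$, for a suitable $q=O_d(\ln(2/\eps))$. Apply Theorem~\ref{thm:alg} to $F/B$ with $r=1$ and accuracy $\eps/(2B)$. \qed
\end{proof}

\section{Conclusions}

Gaussian smoothing limits the number of deep local minima of every bounded-plus-Lipschitz function on a bounded convex region, whatever the dimension. The worst-case exponent is of order $r^3/\eps$ for balls and $r^4/\eps^2$ for cubes and general convex sets. Thus convex constraints can create many more deep minima than the smoothed objective can have on its own in the same ball. The smoothed problem can be solved globally with these same exponents, up to logarithms in the case of the ball. For general convex sets the exponent is optimal in the projection model. For the ball we have proved sharpness of the count, but no lower bound on running time. Kernels other than the Gaussian are not covered.

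\end{document}
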